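# Hierarchical Adversarial Bandits for Traveling Arms: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In configuration tuning the best arm travels, and one often knows something about its route but nothing about its timing. We study what such knowledge is worth in the $k$-armed bandit problem with an oblivious adversary, for an arbitrary family of routes of length at most $S$. Flat algorithms have regret $\sqrt{kST}$ over $T$ rounds. We measure a family by its *guesswork* $W$, the number of guesses needed to follow a route in a noiseless game. All rates below hold up to polylogarithmic factors, for $S\ge2$ and $T\ge kS$.

The minimax regret of every family whose longest route has length $S$ lies between $\sqrt{WT}$ and $(kSW)^{1/4}\sqrt T$. For $8(k+S)\le W\le kS$, some family attains the upper bound. Thus, for large $k\le S$ and a constant number of guesses per step, the worst-case regret is $k^{1/4}\sqrt{ST}$. In the same range of $W$ we determine the price of safety. If the regret against fixed arms must stay below $B$, where $\sqrt{kT}\le B\le(kSW)^{1/4}\sqrt T$, the optimal regret against the worst family is $\min\{\sqrt{kST},(kSWT^2/B)^{1/3}\}$. The upper bounds come from one hierarchical algorithm, which need not be computationally efficient.

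## 1 Introduction

A multi-armed bandit algorithm chooses one of $k$ arms in each of $T$ rounds and sees only the reward of that arm. Against adversarial rewards, the optimal regret is about $\sqrt{kT}$ when the benchmark is a fixed arm, and about $\sqrt{kST}$ when the benchmark has $S$ constant segments [2]. The factor $\sqrt k$ is the main obstacle in system tuning, where every setting of the parameters is an arm.

Shabat et al. [20] attack this factor with ABoB, in which a parent bandit chooses a cluster and a child bandit chooses an arm inside it. They ask how much a hierarchy can gain and how much it can lose. With $\sqrt k$ tight clusters of size $\sqrt k$, they state a bound of $k^{1/4}\sqrt T$ against fixed arms, assuming that the child's regret scales with the reward range of its cluster.

Their largest measured gain occurs in a different scenario, where the optimal arm travels. Their storage system likewise cycles through a fixed list of workloads. In such scenarios the order of the good configurations has structure, even when the switching times have none.

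We answer both questions for this kind of structure. The learner is given an arbitrary family of routes and competes with every way of timing them. To measure the family, we reveal a route one arm at a time, possibly skipping some arms, and let a player name arms until it finds the next one. The guesswork $W$ is the total number of guesses that the best player may need. It lies between $S$ and $kS$. Since one guess is the noiseless analogue of testing one arm, one might expect regret $\sqrt{WT}$. This is false in general.

**Paper Contributions.** Throughout, the adversary is oblivious and regret is in expectation. In this summary $T\ge kS$, and polylogarithmic factors are omitted.

(i) *Which families help.* Every family whose longest route has length $S\ge2$ has minimax regret between $\sqrt{WT}$ and $(kSW)^{1/4}\sqrt T$. So the flat rate can be beaten exactly when $W\ll kS$ (Theorem 4.8).

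(ii) *The fourth root is optimal.* For $8(k+S)\le W\le kS$, some family forces regret $(kSW)^{1/4}\sqrt T$. When $W$ is of order $S$, this is $k^{1/4}\sqrt{ST}$, and both the algorithm and the hard instance use clusters of size about $\sqrt k$ (Corollary 4.13).

(iii) *The price of a safety net.* In the same range, we determine the worst-case trade-off between the regret $B$ against fixed arms and the regret $R$ against the family. For $\sqrt{kT}\le B\le R<\sqrt{kST}$ it is $BR^3=kSWT^2$ (Corollary 4.13).

(iv) *A self-financed hierarchy.* The algorithm needs only $T$, $B$ and a guessing strategy. It adapts to $S$ and to the quality of the guesses, and it assumes neither smoothness nor side observations (Theorem 4.6).

## 2 Related Work

EXP3.S has regret $\tilde O(\sqrt{kST})$ for known $S$, and EXP4 has regret $O(\sqrt{kT\ln M})$ against $M$ given sequences [2]. Unknown timing alone makes $\ln M$ at least of order $S$, so EXP4 does not improve on the flat rate. To our knowledge, no better bound was known for general families of routes.

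Zhang [22] recently obtained $\tilde O(\sqrt{kST})$ without knowing $S$, against oblivious adversaries. We use three ideas from that work: test arms against a baseline on dyadic intervals, keep test rounds separate from the baseline's rounds, and let observed improvements pay for further exploration. Theorem 4.6 contains Zhang's rate, with more logarithms, and improves on it for guessable routes.

Particular structures have been studied separately. Sequences with few distinct arms were treated under full information by Bousquet and Warmuth [5], for sparse bandits by Zheng et al. [23], and through submodular maximization by Azizi et al. [3]. Other work considers changes confined to known classes of arms [13] and stochastic contexts that fall into few groups [14]. Nested bandits exploit similar arms by using richer feedback [8, 16]. With plain bandit feedback, regret cannot in general scale with the per-round reward range [10]. Trade-offs between two regret guarantees appear in [12, 15].

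Several of our tools are borrowed. Guesswork goes back to Massey [17], and our worst-case version is a relative of the bandit and list Littlestone dimensions [7, 18]. Encoding a sequence by a predictor's mistakes is due to Ben-David et al. [4]. The child uses the Prod update against a baseline [9, 19]. Stacking learners that each remove part of the remaining regret follows Streeter and Golovin [21]. The main lower bound uses soft covering [6, 11].

## 3 Problem Formulation and the SF-BoB Algorithm

Let $K$ be a set of $k\ge2$ arms, and let $T\ge2$. The adversary fixes rewards $c_t(a)\in[0,1]$ in advance. In round $t$ the learner plays $a_t$ and observes $c_t(a_t)$. Its regret against $u\in K^T$ is
$$\mathrm{Reg}(u)=\sum_t c_t(u_t)-\mathbb E\sum_t c_t(a_t).$$
Its *static regret* is the supremum of this quantity over reward tables and constant $u$. We put $L=\lceil\log_2(kT)\rceil+2$ and $\mathbb D=\{1,2,4,\dots,2^{L-1}\}$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $L$.

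A *route* is a nonempty word over $K$ with no two equal adjacent letters. Merging repetitions in $u$ gives the route of $u$, with one letter per constant segment. For a finite family $\mathcal F$ of routes, let $\overline{\mathcal F}$ be the set of all their subsequences.

A sequence $u$ *follows* $\mathcal F$ if its route lies in $\overline{\mathcal F}$. Equivalently, $u$ holds each letter of some route of $\mathcal F$ for any number of rounds, possibly zero. The *regret against $\mathcal F$* is the supremum of $\mathrm{Reg}(u)$ over reward tables and such $u$. Its infimum over algorithms is $R^*(\mathcal F)$.

**Definition 3.1 (Guesswork).** A *guesser* assigns an ordering of $K$ to every word $v$. Let $\mathrm{rk}(a\mid v)$ be the position of $a$ in that ordering. The *cost* of a word $v_1\dots v_r$ is $\sum_i\mathrm{rk}(v_i\mid v_1\dots v_{i-1})$. The *guesswork* of $\mathcal F$ is the minimum, over guessers, of the largest cost of a word in $\overline{\mathcal F}$.

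The algorithm works with clusters that change over time. A *plan of width $x$* is a sequence $e=(e_1,\dots,e_T)$ of sets of at most $x$ arms. It *covers* $u$ if $u_t\in e_t$ for all $t$.

The input of SF-BoB (self-financed bandit over bandits) is a budget $B\ge\sqrt{kT}$ and, for each $x\in\mathbb D$, a prior $\mu_x$ on plans of width $x$. Section 4.2 builds these priors from a guesser. Set
$$\Gamma=160L^2,\qquad \kappa=2^{-14}L^{-5},\qquad H=\lceil\kappa^{-1}\ln T\rceil+1,\qquad \pi_i=\tfrac{\kappa}{16}(1-\kappa)^{H-i}.$$
Note that $\sum_{i=1}^H\pi_i\le1/16$.

There are $H$ levels. Before round $t$, level $i$ turns a distribution $\nu_t^{i-1}$ on $K$ into a recommendation $\nu_t^i$, starting from the uniform distribution $\nu_t^0$. The round is then offered to levels $1,\dots,H$ in order. If the offer reaches level $i$, that level takes the round with probability $\pi_i$. If no level takes it, $a_t$ is drawn from $\nu_t^H$. A level sees rewards only in the rounds it takes.

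A level with share $\pi=\pi_i$ draws $(G,n,x)$ uniformly from $\mathbb D^3$, once. It looks for advantages of size about $G$ on *blocks*, the intervals $\{sn+1,\dots,(s+1)n\}$ contained in $\{1,\dots,T\}$. It sets
$$q=\frac n{G^2},\qquad \beta=\frac{\pi G^2}{\Gamma T},\qquad b=\frac{B}{\sqrt\pi\,G},\qquad \sigma=\min\Big\{1,\frac{\beta b}k\Big\}.$$
Here $q$ is the sampling rate of one test, and $b$ is the initial capital in units of $G$. One unit of capital sustains $\beta$ tests per block.

The level is *active* if $4G\le n$, $q\le\pi/2$ and $1\le b\le T/n$. An inactive level, or a level outside its blocks, sets $\nu_t^i=\nu_t^{i-1}$ and samples from this distribution in the rounds it takes.

**Algorithm 1: an active level of SF-BoB.** Give the plans weights $\mu_x$, and set the win count to $X=0$. In each block, with first round $s$, do the following.

1. *Cluster selection (parent).* Let $m(a)$ be the fraction of weight on plans with $a\in e_s$. Put
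$$\rho=\min\{1,\beta(b+X)/x\},\qquad \rho_a=\max\{\sigma,\rho\,m(a)\}.$$
Include each arm $a$ in a cluster $P$ independently with probability $\rho_a$. If $q|P|>\pi$, replace $P$ by the empty set.
2. *Initialization (child).* Draw $\theta$ uniformly from $\{\frac12,1\}$. Each $a\in P$ becomes *live*, with stake $h(a)=T^{-3}$ and score $Z(a)=0$.
3. *In each round $t$ of the block:*
   - (a) Recommend $\nu_t^i=\nu_t^{i-1}+\sum_{a\text{ live}}h(a)(\mathbf 1_a-\nu_t^{i-1})$, where $\mathbf 1_a$ is the point mass at $a$.
   - (b) If the level takes the round, pick at most one live arm, each with probability $q/\pi$, and draw a fair sign $\xi$. Play the picked arm if there is one and $\xi=+1$. Otherwise sample from $\nu_t^{i-1}$.
   - (c) Set $\hat g_t(a)=2\xi c_t(a_t)/q$ if $a$ was picked, and $\hat g_t(a)=0$ otherwise. For live $a$, multiply $h(a)$ by $1+\hat g_t(a)/G$ and add $\hat g_t(a)$ to $Z(a)$. An arm with $Z(a)\le-\Gamma G$ stops being live.
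   - (d) If the live stakes sum to at least $\theta$, the block is *won*. Draw a live winner $y$ with probability proportional to its stake. Increase $X$ by one, and multiply the weight of each plan with $y\in e_s$ by $1+\sigma/\rho_y$. No arm is live for the rest of the block.

**Correctness and Time Complexity.** In an active level $|\hat g_t(a)|\le2/q\le G/2$, so stakes stay positive. Also $|P|\le\pi/q\le G/4\le T$, so the initial stakes sum to less than $1/2$. By step (d), every recommendation is therefore a probability distribution.

Apart from computing $m(a)$ and updating the plan weights, a round costs $\tilde O(k)$ operations. For a general prior, these two steps may involve exponentially many plans.

## 4 Analytical Bounds

### 4.1 Arbitrary Plans: A Safety Net

Fix a sequence $u$ with at most $S\le T$ segments. Fix $x\in\mathbb D$ with $x\le2k$, and a plan $e$ of width $x$ that covers $u$. Put
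$$\lambda=\ln\frac1{\mu_x(e)},\qquad U=B+\sqrt{xST}+\frac{kT\lambda}B.$$
Let $D_i=\mathbb E\sum_t\big(c_t(u_t)-\langle\nu_t^i,c_t\rangle\big)$ be the regret of the $i$th recommendation. Let $\Pi_i=\mathbb E[GX]$, where $X$ is the final win count of level $i$, or zero if the level is inactive. A round reaches level $i$ with probability $\omega_i=\prod_{l<i}(1-\pi_l)\ge1/2$, independently of the past.

No level depends on the levels above it. When analyzing level $i$, we may therefore condition on all the randomness of the lower levels. This fixes the numbers
$$g_t(a)=\mathbf 1\{t\text{ reaches level }i\}\,\big(c_t(a)-\langle\nu_t^{i-1},c_t\rangle\big)\in[-1,1].$$
Given also the past of level $i$, every live arm satisfies
$$\mathbb E\,\hat g_t(a)=g_t(a),\qquad \mathbb E\,\hat g_t(a)^2\le4/q.\tag{1}$$
Since $\sum_am(a)\le x$ and $b,X\le T/n$, every block satisfies
$$\sum_a\rho_a\le\beta(2b+X)\le\frac{3\pi}{\Gamma q}.\tag{2}$$

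We first show that wins improve the recommendation and pay for the tests.

**Claim 4.1.** For every level $i$:

1. $D_{i-1}-D_i\ge\Pi_i/2-2/T$.
2. The expected regret against $u$ in the rounds taken by level $i$ is at most $\omega_i\pi_iD_{i-1}+\pi_i\Pi_i+2\sqrt{\pi_i}\,B$.

*Proof.* Write $h_t(a)$ for the stake before round $t$. By step (a), (1) and telescoping,
$$\omega_i(D_{i-1}-D_i)=\mathbb E\sum_t\sum_{a\text{ live}}h_t(a)\hat g_t(a)=\mathbb E\Big[G\sum_{\text{blocks}}\sum_{a\in P}\big(h_{\rm final}(a)-T^{-3}\big)\Big].$$
Final stakes are positive, and they sum to at least $1/2$ in a won block. Moreover $G\sum_{\text{blocks}}|P|\le G(T/n)(G/4)\le T^2$. The right side is thus at least $\Pi_i/2-1/T$, which gives part 1.

If the level sampled from $\nu_t^{i-1}$ in all its rounds, it would incur regret $\omega_i\pi_iD_{i-1}$ there. Given active parameters, the tests add
$$-\frac q2\,\mathbb E\sum_t\sum_{a\text{ live}}g_t(a)=-\frac q2\,\mathbb E\sum_{\text{blocks}}\sum_{a\in P}Z_{\rm final}(a).$$
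Every final score is at least $-\Gamma G-G/2$. By (2), the added regret is at most
$$q\Gamma G\cdot\frac Tn\,\beta(2b+\mathbb EX)=\pi G(2b+\mathbb EX).$$
Since $\pi Gb=\sqrt\pi B$, averaging over the parameters gives part 2. ∎

For a given $G\ge1$, call a block *good* if $u$ equals a single arm $a$ on it, the sum of $g_t(a)$ over the block is at least $75LG$, and the sum over each initial part is at least $-150L^2G$. Let $N_n$ be the number of good blocks of length $n$.

**Claim 4.2.** $\sum_tg_t(u_t)\le\Gamma G\big(S+\sum_{n\in\mathbb D}N_n\big)$.

*Proof.* Put $A=150L^2G$, and consider the partial sums $\Sigma_t$ of $g_t(u_t)$ along one segment. Let $t'$ be the first time that they exceed their running minimum by at least $A$, and let $s$ attain that minimum. Up to $t'$ the sums have risen by at most $A+1$.

For $s\le t<t'$ we have $\Sigma_s\le\Sigma_t<\Sigma_s+A$, so every subinterval of $(s,t']$ has sum greater than $-A$. The interval $(s,t']$ is a disjoint union of at most $2L$ blocks with lengths in $\mathbb D$. One of them has sum at least $A/(2L)=75LG$, and is therefore good.

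Restart at $t'$ and repeat. The final, incomplete piece of each segment rises by less than $A$. The claim follows from $A+1\le\Gamma G$. ∎

Many arms may beat the baseline in the same block. The random threshold ensures that they either produce a win or leave the credit to the comparator's arm.

**Claim 4.3.** Consider an active level at the start of a good block with arm $a$. Given the past, either the block is won with probability at least $1/8$, or $a$ is the winner with probability at least $\rho_a/8$.

*Proof.* Let $P'$ be the set of arms other than $a$ drawn in step 1, and let $E_0=\{q|P'|\le\pi/2\}$. By (2) and Markov's inequality, $\Pr(E_0)\ge15/16$. On $E_0$ the cluster is not emptied, because $q\le\pi/2$.

On $E_0$, give each arm of $P'\cup\{a\}$ its own slot of probability $q/\pi$ in step (b). Let the *free run* be the run on $P'\cup\{a\}$ with step (d) omitted. An arm's stake and score depend only on its own slot. The actual run is thus the free run, with $a$ deleted if $a\notin P$, stopped by step (d). The free run is independent of $\theta$ and of whether $a$ was drawn.

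Extend the estimates of $a$ to the whole block, as if it were always live. By (1), their second moments sum to at most $4n/q=4G^2$. By Kolmogorov's inequality, their partial sums stay within $8G$ of those of $g_t(a)$, except with probability $1/16$. By Markov's inequality, their squares sum to at most $64G^2$, except with probability $1/16$.

When both bounds hold, $a$ stays live in the free run. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\ln h_{\rm final}(a)\ge-3L+(75L-8)-64\ge0.$$
Let $E_1$ be the event that $E_0$ holds, $a$ stays live in the free run, and its stake reaches $1$. We have shown that $\Pr(E_1)\ge3/4$.

Let $E_2$ be the event that $E_0$ holds and the live stakes of $P'$ sum to at least $1/2$ at some time in the free run. If $\Pr(E_2)\ge1/4$, the choice $\theta=1/2$ yields a win with probability at least $1/8$.

Otherwise $\Pr(E_1\setminus E_2)\ge1/2$. On this event, if $a\in P$ and $\theta=1$, the block is won at a time when $a$ holds at least half the live stake. So $a$ is the winner with probability at least $\frac12\cdot\rho_a\cdot\frac12\cdot\frac12$. ∎

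**Claim 4.4.** For every level $i$, $\ \kappa D_{i-1}^+\le\Pi_i/2+O(L)\,U/\sqrt{\pi_i}$.

*Proof.* Write $\pi=\pi_i$, and let $G$ be the power of two with
$$\tfrac14\sqrt{xT/(\pi S)}<G\le\tfrac12\sqrt{xT/(\pi S)}.$$
Then $G\ge1$. Also $b\ge1$, because $x\le2k$ and $B\ge\sqrt{kT}$. If $G\notin\mathbb D$, then $G>T$ and there are no good blocks. Otherwise we show that for every $n\in\mathbb D$,
$$GN_n\le24\,\mathbb E[GX\mid G,n,x]+O(L^3)\,U/\sqrt\pi.\tag{3}$$

Suppose first that $(G,n,x)$ is inactive and $N_n>0$. A good block has $n\ge75LG$, so either $b>T/n$ or $q>\pi/2$. In these two cases $GN_n\le GT/n$ is at most $B/\sqrt\pi$ or $2T/(\pi G)$, respectively. Both bounds imply (3).

Now let the triple be active. Call a good block *easy* if the first alternative of Claim 4.3 holds, and *hard* otherwise. The expected number of easy blocks is at most $8\,\mathbb EX$. If $\sigma=1$, every good block is easy, so assume $\sigma=\beta b/k$.

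The weight of the covering plan $e$ never decreases. In a hard block, its logarithm increases in expectation by at least
$$\frac{\rho_a}8\ln\Big(1+\frac\sigma{\rho_a}\Big)\ge\frac\sigma{16}.$$
Each win multiplies the total weight by $1+\sigma m(y)/\rho_y\le1+\sigma/\rho$. Comparing the weight of $e$ with the total weight gives
$$-\lambda+\frac\sigma{16}\,\mathbb E[\#\text{hard}]\le\sigma\,\mathbb E\sum_{l=0}^{X-1}\Big(1+\frac{x}{\beta(b+l)}\Big)\le\sigma\Big(\mathbb EX+\frac{Lx}\beta\Big).$$
Hence $N_n\le24\,\mathbb EX+16Lx/\beta+16\lambda k/(\beta b)$. This proves (3), because
$$\frac{Gx}\beta\le4\Gamma\sqrt{\frac{xST}\pi},\qquad \frac{G\lambda k}{\beta b}=\frac{\Gamma kT\lambda}{\sqrt\pi\,B}.$$

Insert (3) in Claim 4.2 and average over the lower levels. Each triple has probability $L^{-3}$, and $GS\le U/\sqrt\pi$, so
$$\omega_iD_{i-1}\le3840L^5\,\Pi_i+O(L^6)\,U/\sqrt\pi.$$
The claim follows from $\omega_i\ge1/2$ and the choice of $\kappa$. ∎

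**Theorem 4.5.** Let $B\ge\sqrt{kT}$. For every sequence $u$ with at most $S\le T$ segments, every $x\in\mathbb D$ with $x\le2k$, and every plan $e$ of width $x$ covering $u$, SF-BoB satisfies
$$\mathrm{Reg}(u)\le O(L^9)\Big(B+\sqrt{xST}+\frac{kT}B\ln\frac1{\mu_x(e)}\Big).$$

*Proof.* Put $d_i=D_i-2i/T$. By Claim 4.1, $d_{i-1}-d_i\ge\Pi_i/2\ge0$. By Claim 4.4,
$$d_i^+\le(1-\kappa)d_{i-1}^++E/\sqrt{\pi_i},\qquad\text{where }E=O(L)U.$$
We have $d_0\le T$, $\pi_l=(1-\kappa)^{i-l}\pi_i$ and $1-\sqrt{1-\kappa}\ge\kappa/2$. Therefore
$$d_i^+\le(1-\kappa)^iT+\frac{2E}{\kappa\sqrt{\pi_i}},\qquad \sum_{i=1}^H\sqrt{\pi_i}\le\frac1{2\sqrt\kappa}.\tag{4}$$

Sum part 2 of Claim 4.1 over the levels, and add the rounds that no level takes. This gives
$$\mathrm{Reg}(u)\le\omega_{H+1}d_H+\sum_i\big(\pi_id_{i-1}^++\pi_i\Pi_i+2\sqrt{\pi_i}\,B\big)+\frac{2H}T.$$
The negative parts $d_i^-$ are nondecreasing, and $\pi_i\le1/16$. Thus
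$$\sum_i\pi_i\Pi_i\le2\sum_i\pi_i(d_{i-1}-d_i)\le2\sum_i\pi_id_{i-1}^++\tfrac18d_H^-.$$
Since $\omega_{H+1}d_H+\frac18d_H^-\le d_H^+$, we obtain
$$\mathrm{Reg}(u)\le d_H^++3\sum_i\pi_id_{i-1}^++\frac B{\sqrt\kappa}+\frac{2H}T.$$
By (4) and $(1-\kappa)^{H-1}\le1/T$, the first two terms are $O(L+\kappa^{-3/2}E)$. The whole expression is $O(L^9)U$. ∎

■ **Takeaway.** *Let the prior of the width $x\in(k,2k]$ sit on the plan that always lists every arm. Then $\mathrm{Reg}(u)=\tilde O(B+\sqrt{kST})$ for every $u$, however misleading the other priors are.*

### 4.2 Guessable Routes: The Gain

**Theorem 4.6.** For every guesser and every $B\ge\sqrt{kT}$, there are priors with the following property. For every $u\in K^T$, SF-BoB satisfies
$$\mathrm{Reg}(u)\le O(L^{10})\Big(B+\min\Big\{\sqrt{kST},\ \Big(\frac{kSWT^2}B\Big)^{1/3}\Big\}\Big),$$
where $S$ is the length of the route of $u$ and $W$ is the largest cost of a subsequence of that route. In particular, the static regret is $\tilde O(B)$.

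*Proof.* Define $\mu_x$ by the following process. Keep a word $v$, initially empty. Before each round, with probability $1/(T+1)$, append a uniformly random arm to $v$. Let $e_t$ consist of the last letter of $v$, if any, and all arms $a$ with $\mathrm{rk}(a\mid v)<x$.

Consider the realization that appends $u_t$ exactly when $u_t$ would otherwise be missing from $e_t$. It covers $u$ and appends at most once per segment. Its final word is thus a subsequence of the route, and every letter has rank at least $x$. So its length $d$ is at most $W/x$, and $d=0$ if $x>k$.

This realization has probability $(T/(T+1))^T(kT)^{-d}$, so $\lambda\le1+dL$. Since $kT/B\le B$, Theorem 4.5 gives
$$\mathrm{Reg}(u)\le O(L^{10})\big(B+\sqrt{xST}+kdT/B\big).$$
Taking $x\in(k,2k]$ yields the bound with $\sqrt{kST}$.

Now put $x_0=(kW\sqrt{T/S}/B)^{2/3}$, so that
$$\sqrt{x_0ST}=\frac{kWT}{x_0B}=\Big(\frac{kSWT^2}B\Big)^{1/3}.$$
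If $x_0\ge k$, the minimum in the theorem is $\sqrt{kST}$, and we are done. If $1\le x_0<k$, take $x\in[x_0,2x_0)$. If $x_0<1$, take $x=1$. In this last case $W\ge S$ gives $kWT/B\le\sqrt{ST}\le B$. ∎

Guesswork also gives a lower bound for every family.

**Claim 4.7.** If the longest route of $\mathcal F$ has length $S\ge2$ and $\mathcal F$ has guesswork $W$, then $R^*(\mathcal F)=\Omega(\min\{T,\sqrt{WT}\})$.

*Proof.* Define $V$ on $\overline{\mathcal F}$ by backward induction. Put $V(v)=0$ if $v$ has no extension in $\overline{\mathcal F}$. Otherwise order its one-letter extensions so that $V(va_1)\ge V(va_2)\ge\cdots$, and put
$$V(v)=\max_i\,\big(i-1+V(va_i)\big).$$
The guesser that uses these orders has cost at most $V(\emptyset)+S$, so $V(\emptyset)\ge W-S$.

Next, cut a longest route into consecutive pairs. Either letter of each pair may be chosen, so induction gives $V(\emptyset)\ge\lfloor S/2\rfloor$. Together, these bounds give $V(\emptyset)\ge W/4$.

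Let $M=\min\{V(\emptyset),T\}$, $n_0=\lfloor T/M\rfloor$ and $\epsilon=1/(8\sqrt{n_0})$. The adversary keeps a word $v$ and an integer $r\le V(v)$, starting from $(\emptyset,M)$. While $r>0$, it does the following.

- Take a maximizer $i^*$ in the definition of $V(v)$, and put $i=\min\{i^*,r+1\}$.
- Draw $a$ uniformly from $a_1,\dots,a_i$.
- For $n=(i-1)n_0$ rounds, use Bernoulli rewards with mean $\frac12+\epsilon$ on $a$ and $\frac12$ elsewhere.
- Replace $(v,r)$ by $(va,r-i+1)$.

The invariant $r\le V(v)$ is preserved, and the process uses exactly $Mn_0$ rounds. All later rewards are zero. The draws do not depend on the learner, and the sequence of drawn arms follows $\mathcal F$.

Consider a period with $i\ge2$, and condition on the past. Compare with the model in which all means in this period are $\frac12$. Since $\mathrm{kl}(\frac12\|\frac12+\epsilon)\le4\epsilon^2$, the inequalities of Pinsker and Jensen bound the expected number of pulls of $a$ by
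$$n/i+n\sqrt{2\epsilon^2n/i}\le3n/4.$$
The total regret is therefore at least $\epsilon Mn_0/4=\Omega(\sqrt{MT})$. ∎

**Theorem 4.8.** If the longest route of $\mathcal F$ has length $S\ge2$ and $\mathcal F$ has guesswork $W$, then
$$\Omega\big(\min\{T,\sqrt{WT}\}\big)\le R^*(\mathcal F)\le O(L^{10})\,(kSW)^{1/4}\sqrt T.$$

*Proof.* The lower bound is Claim 4.7. For the upper bound, discard the arms that occur in no route. If $k'$ arms remain, then $W\ge k'$. Apply Theorem 4.6 to these arms, with an optimal guesser and $B=(k'SW)^{1/4}\sqrt T\ge\sqrt{k'T}$. ∎

■ **Takeaway.** *For $T\ge kS$, the factor that can be gained over the flat rate lies between $(kS/W)^{1/4}$ and $(kS/W)^{1/2}$, up to logarithms. It exceeds every power of $L$ exactly when $kS/W$ does.*

Two concrete cases follow directly from Theorem 4.5. The first uses the partition of [20]. The second includes an unknown cycle of $m$ configurations, for which $N\le k^m$.

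**Corollary 4.9.**

1. Given clusters of size at most $\sqrt k$ and an integer $J\ge1$, one can achieve regret $\tilde O(k^{1/4}\sqrt{ST}+\sqrt{kJT})$ against every sequence with $S$ segments and fewer than $J$ changes of cluster.
2. Every family of $N$ routes of length at most $S\le T$ has $R^*(\mathcal F)=\tilde O\big(k^{1/4}\sqrt{ST}+\sqrt{kT\ln(2N)}\big)$.

*Proof.* Take $x\in[\sqrt k,2\sqrt k)$. In part 1, a plan specifies at most $J$ clusters and their starting times, so at most $(k(T+1))^J$ plans are needed. In part 2, cut each route into windows of $x$ consecutive letters. A plan specifies a route and the starting times of its windows, so at most $N(T+1)^{\lceil S/x\rceil}$ plans are needed. In both cases use the uniform prior and $B=\sqrt{kT\bar\lambda}$, where $\bar\lambda\ge1$ is the logarithm of the stated count. ∎

### 4.3 Hidden Clusters: No More to Gain

The lower bound of Theorem 4.8 is attained, up to logarithms, by the family of all routes of length at most $S$ on $j\ge2$ fixed arms. There $W=\Theta(jS)$, and EXP3.S on those arms suffices. We now show that the upper bound is also attained.

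The idea is to give every cluster its own good arms. In one cluster they follow a word from a small dictionary, and in the others they are random. A guesser learns the relevant cluster from the first letter. A bandit learner sees equally good arms everywhere, and must spread its effort over all the clusters.

**Claim 4.10.** For any $N$ words of length at most $S$ over $j$ letters, some guesser has cost at most $4S+4j\ln N$ on all their subsequences.

*Proof.* Let $\mathrm{pos}_w(v)$ be the length of the shortest prefix of $w$ that contains $v$ as a subsequence, or $\infty$ if there is none. Put $\Phi(v)=\sum_w\exp(-\mathrm{pos}_w(v)/j)$. Rank the $j$ letters by decreasing $\Phi(va)$.

For a fixed $w$, the finite increments $\mathrm{pos}_w(va)-\mathrm{pos}_w(v)$ are distinct positive integers. So the letter of rank $r$ satisfies
$$\Phi(va)\le\Phi(v)\cdot\frac1r\sum_{s=1}^r\exp(-s/j)\le\Phi(v)\exp\Big(-\frac r{4j}\Big),$$
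where we used $\exp(-y)\le1-y/2$ on $[0,1]$. Finally, $\Phi(\emptyset)=N$, and $\Phi(v)\ge\exp(-S/j)$ for every subsequence $v$. ∎

**The null model.** Let $n=\lfloor T/S\rfloor$ and $T'=nS$, and fix an integer $j$ with $10^8\le j\le\min\{n,k/2\}$. Put
$$\epsilon=10^{-2}\sqrt{j/n},\qquad \delta=4/j,\qquad p=\lfloor(k-1)/j\rfloor,$$
so that $pj\ge k/2$. One arm is *safe*, and $pj$ others form $p$ clusters of size $j$. The first $T'$ rounds form $S$ periods of length $n$.

A *cell* $\gamma$ is a pair consisting of a period and a cluster arm, and it carries a bit $z_\gamma$. Given the bits, rewards are independent Bernoulli variables. Their mean is $\frac12+\epsilon z_\gamma$ in cell $\gamma$, and $\frac12+\frac\epsilon2$ on the safe arm. Leftover arms and rounds have reward zero. Under the null law $\mathbb Q$, the bits are independent with mean $\delta$.

Let $\tau$ be the transcript of arms and rewards in the first $T'$ rounds. Let $F$ count the pulls of cluster arms, and let $F^+$ count those made in cells with $z_\gamma=1$.

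Write $\ell_\gamma(\tau)$ for the likelihood ratio, mean $\frac12+\epsilon$ against mean $\frac12$, of the rewards observed in $\gamma$. For any learner, the probability of $\tau$ given the bits equals $\prod_\gamma\ell_\gamma(\tau)^{z_\gamma}$ times a factor that does not depend on the bits.

**Claim 4.11.** Under $\mathbb Q$, every learner satisfies
$$\mathbb EF^+\le0.01\,\mathbb EF,\qquad \sum_\gamma I(z_\gamma;\tau)\le\frac{32L\epsilon^2}j\,\mathbb EF,$$
where $I$ denotes mutual information.

*Proof.* Fix a cell, and let $F_\gamma\le n$ count its pulls. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation given its bit. The ratio of the two conditional laws of $\tau$ is $\ell=\ell_\gamma$. With $\psi(\ell)=\ell-1-\ln\ell\ge0$, the chain rule for relative entropy gives
$$\mathbb E_0\psi(\ell)\le4\epsilon^2\,\mathbb E_0F_\gamma.$$
Also $\mathbb E_0F_\gamma\le2\,\mathbb EF_\gamma$, since $\delta\le1/2$.

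The inequality $\ell\le2+2\psi(\ell)$ gives $\mathbb E_1F_\gamma\le(2+8n\epsilon^2)\mathbb E_0F_\gamma$. Summing over cells,
$$\mathbb EF^+\le2\delta(2+8n\epsilon^2)\,\mathbb EF\le0.01\,\mathbb EF.$$

For the second bound, $I(z_\gamma;\tau)=\mathbb E_0f(\ell)$, where
$$f(\ell)=\delta\ell\ln\ell-(1-\delta+\delta\ell)\ln(1-\delta+\delta\ell),\qquad f'(\ell)=\delta\ln\frac\ell{1-\delta+\delta\ell}.$$
Put $C=\delta(1+\ln(1/\delta))\le4L/j$. For $\ell\ge1$, let $y=\min\{\ell,1/\delta\}$. Then
$$f'(\ell)\le\delta\ln y\le\delta(1+\ln y)(1-1/y)\le C\psi'(\ell).$$
For $\ell\le1$ we have $f'(\ell)\ge\delta\ln\ell\ge C\psi'(\ell)$. Since $f(1)=\psi(1)=0$, it follows that $f\le C\psi$. Hence $I(z_\gamma;\tau)\le8C\epsilon^2\,\mathbb EF_\gamma$, and we sum over cells. ∎

**Theorem 4.12.** Let $2\le S\le T$ and $W\ge8(k+S)$. Let $B,R>0$ satisfy
$$R\le\min\{T,\sqrt{kST}\},\qquad BR^3\le kSWT^2.$$
There is a family $\mathcal F$ of routes of length at most $S$, with guesswork at most $W$, that contains all one-letter routes and has the following property. Every algorithm with static regret at most $B$ has regret $\Omega(R/\sqrt L)$ against $\mathcal F$.

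*Proof.* Put $j=\lfloor c_0R^2/(LST)\rfloor$, where $c_0$ is a small absolute constant.

If $j<10^8$, then $R/\sqrt L=O(\sqrt{ST})$. Take all one-letter routes and one route of length $S$ that alternates between two arms. The guesswork lies between $S$ and $k+2S$, and Claim 4.7 applies.

Otherwise the null model is defined, since the assumption on $R$ gives $j\le\min\{n,k/2\}$. Moreover,
$$jL\le c_0k,\qquad \epsilon\le R/T,\qquad \epsilon^2T'\ge10^4,\qquad \epsilon T'=\Omega(R/\sqrt L).$$

*Step 1: a dictionary that works for all learners.* Set
$$\bar I=\frac{200LBR}{kT},\qquad Y=\exp\big(100(\bar I+1)\big),\qquad N=\lceil10^4Y^2(T+1)\ln(2k)\rceil.$$
A *pattern* is an $S\times j$ array of bits, which can be placed in any cluster. Let $\mathbb E_z$ denote expectation over a pattern with independent bits of mean $\delta$. For a cluster $i$ and a transcript $\tau$, define
$$\Lambda^i_\tau(z)=\prod_{\gamma\text{ in cluster }i}\frac{\ell_\gamma(\tau)^{z_\gamma}}{1-\delta+\delta\ell_\gamma(\tau)}.$$
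This function does not depend on the learner, and $\mathbb E_z\Lambda^i_\tau(z)=1$.

Draw $N$ independent patterns $z^{(1)},\dots,z^{(N)}$ from this distribution. There are at most $k(2k)^T$ pairs $(i,\tau)$. By Hoeffding's inequality and a union bound, with probability more than $1/2$ every pair satisfies
$$\frac1N\sum_{l=1}^N\Lambda^i_\tau(z^{(l)})\ge\mathbb E_z\min\{\Lambda^i_\tau(z),Y\}-0.01.\tag{5}$$
A row is all zero with probability at most $\exp(-4)<0.02$. So with probability at least $0.8$, at most a tenth of the $NS$ rows are all zero. Fix patterns with both properties.

*Step 2: the family.* From each row of a pattern, choose a column holding a one, or any column if there is none. Placing the pattern in a cluster turns these choices into a word of length $S$. Let $\mathcal F$ consist of these $pN$ words, with repetitions merged, and all one-letter routes.

A guesser spends at most $k$ on the first letter, which identifies the cluster, and then uses Claim 4.10. We have $\ln N=O(\bar I+L)$, $j\bar I\le200c_0W$ and $jL\le c_0W$. The guesswork is therefore at most
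$$k+4S+O(c_0)W\le W$$
when $c_0$ is small enough.

*Step 3: a neglected cluster.* Fix a learner with static regret at most $B$. Under $\mathbb Q$, its regret against the safe arm is at least
$$\tfrac\epsilon2\,\mathbb EF-\epsilon\,\mathbb EF^+\ge0.49\,\epsilon\,\mathbb EF.$$
So $\mathbb EF\le3B/\epsilon$. By Claim 4.11, the cells of some cluster $i$ carry total information at most $96L\epsilon B/(pj)\le\bar I$.

Let $z^i$ be the pattern of this cluster under $\mathbb Q$, and put $\Lambda=\Lambda^i_\tau(z^i)$. Then $\mathbb E\ln\Lambda$ equals that total information. Also $\mathbb E(\ln\Lambda)^-\le\mathbb E[1/\Lambda]=1$. Markov's inequality gives
$$\mathbb Q(\Lambda>Y)\le(\bar I+1)/\ln Y=0.01.$$

Define the planted law $\mathbb P$ by giving cluster $i$ a uniformly random dictionary pattern, with all other bits drawn as under $\mathbb Q$. The ratio $\mathbb P(\tau)/\mathbb Q(\tau)$ is the left side of (5). It is therefore at least $0.99-\mathbb E_z[\Lambda^i_\tau(z)\mathbf 1\{\Lambda^i_\tau(z)>Y\}]$. Multiplying by $\mathbb Q(\tau)$ and summing over any set $A$ of transcripts gives
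$$\mathbb P(A)\ge\mathbb Q(A)-0.01-\mathbb Q(\Lambda>Y)\ge\mathbb Q(A)-0.02.\tag{6}$$

*Step 4: the regret.* Let $\Sigma$ be the learner's total reward, and let $\bar\Sigma$ be the sum of the means of the arms it plays. Under either law, $\Sigma-\bar\Sigma$ is a martingale sum with variance at most $T'/4$. By Chebyshev's inequality, $|\Sigma-\bar\Sigma|\le0.05\,\epsilon T'$ except with probability $0.01$.

We always have $\bar\Sigma\le\frac{T'}2+\frac\epsilon2(T'+F^+)$, and Claim 4.11 gives $\mathbb Q(F^+>0.3T')\le0.04$. So the event
$$A=\{\Sigma\le T'/2+0.7\,\epsilon T'\}$$
has $\mathbb Q(A)\ge0.95$. By (6), $\mathbb P(A)\ge0.93$.

Under $\mathbb P$, then, $\bar\Sigma\le T'/2+0.75\,\epsilon T'$ with probability at least $0.92$. Since $\bar\Sigma\le T'/2+\epsilon T'$ always, the learner's expected reward is at most $T'/2+0.77\,\epsilon T'$.

The sequence that plays the planted word follows $\mathcal F$ and has expected reward at least $T'/2+0.9\,\epsilon T'$. Averaging over $\mathbb P$, some reward table and some sequence following $\mathcal F$ give regret at least $0.13\,\epsilon T'=\Omega(R/\sqrt L)$. ∎

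**Corollary 4.13.** Let $8(k+S)\le W\le kS\le T$, and put $B^*=(kSW)^{1/4}\sqrt T$. Consider the families with routes of length at most $S$ and guesswork at most $W$.

1. The largest value of $R^*(\mathcal F)$ among them is $\tilde\Theta(B^*)$.
2. For $\sqrt{kT}\le B\le B^*$, put $R_B=\min\{\sqrt{kST},(kSWT^2/B)^{1/3}\}$. For each such family, SF-BoB has static regret $\tilde O(B)$ and regret $\tilde O(R_B)$ against the family. For some such family, every algorithm with static regret at most $B$ has regret $\tilde\Omega(R_B)$ against it.

*Proof.* The upper bounds follow from Theorem 4.6, since $B\le R_B$ and $R_{B^*}=B^*$. The lower bound in part 2 is Theorem 4.12 with $R=R_B$. For part 1, apply that theorem with $B=R=B^*$. An algorithm whose static regret exceeds $B^*$ already has that much regret against $\mathcal F$, which contains the one-letter routes. ∎

■ **Takeaway.** *For $S\ge k\ge16$, $W=16S$ and $T\ge kS$, the worst-case minimax regret is $\tilde\Theta(k^{1/4}\sqrt{ST})$. If also $S\ge k^2$, then on some such family a static regret of $O(\sqrt{kT})$ forces regret $\tilde\Omega(\sqrt{kST})$, so the whole gain is lost.*

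### 4.4 Discussion: Assumptions and Scope

**Obliviousness.** Each level treats the recommendations below it as fixed. This is valid because the rewards are fixed and no information flows downward. It also avoids a difficulty known from corralling [1], where a parent starves a child that learns only when selected. We make no claim for adaptive adversaries.

**Particular families.** Corollary 4.13 concerns the worst family with given parameters, and that family depends on $T$ and $B$. For a particular family, Theorem 4.8 determines the possible gain only up to a square. We do not claim that Corollary 4.9 is tight for each family.

**Practice.** The logarithmic factors are large and have not been optimized. The results concern attainable rates, and we report no experiments.

## 5 Conclusion

Against an oblivious adversary, guesswork determines whether knowledge of a traveling arm's route can improve on flat bandit algorithms. In the parameter range of Corollary 4.13, the worst-case regret is, up to logarithms, the geometric mean of the flat rate $\sqrt{kST}$ and the ideal rate $\sqrt{WT}$. The exponent $k^{1/4}$ sought in [20] thus arises for traveling arms with plain bandit feedback, and it is optimal. Its cost in static regret is given by an explicit frontier. Two questions remain open: the exact rate of each individual family, and which guessers admit an efficient parent.
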